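# THE COST OF SELECTION WITH MEMORY IN OPTIMIZATION VIA SIMULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A neighborhood search calls a selection procedure at every step, and the procedure may reuse earlier observations. We ask how much simulation is needed if each step must choose a near-best neighbor with probability $1-\alpha$, whatever the search. Outputs are independent and normal with known variances, and the search sees only the selections. Our benchmark consists of $N$ randomly interleaved runs of any fixed, finite, deterministic search, on disjoint regions whose means are drawn independently from a distribution of full support. We determine the minimum expected effort over all procedures, to first order as $\alpha\to0$ and uniformly in $N$. Any configuration of means that would make $d$ selections of a run wrong must be refuted with $\min\{d\log(1/\alpha),\log(N/\alpha)\}$ units of information, and a new procedure shows that this is enough. For fixed $\alpha$ and $N\to\infty$, memory cannot bring the cost of a repeated comparison below Wald's bound for starting afresh.

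## 1 INTRODUCTION

Observations from a simulation are expensive, and a search algorithm meets the same solutions again and again. It is natural to keep what has been observed. It is less clear what the stored observations are worth, because they helped to decide where the search would go.

Pichitlamken and Nelson (2001) proposed *Sequential Selection with Memory* (SSM) to make each local search step correct with a specified probability while reusing data; see also Pichitlamken, Nelson and Hong (2006). Boesel, Nelson and Kim (2003) reuse search data in a final selection, and Hong and Nelson (2007) treat solutions that are revealed sequentially. Eckman and Henderson (2018) showed that guarantees derived for a fixed set of solutions can fail when the set was chosen using the same data. This leaves open the question that motivated SSM: how much effort can memory save if the guarantee must really hold at each step?

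We answer this question for multistart searches. The neighborhoods within a run may overlap in any way and may depend on earlier selections. We prove a lower bound for all procedures and give a procedure that matches it to first order as $\alpha\to0$. Each selection that an alternative configuration would overturn must be paid for separately, until the total reaches the Bonferroni level for the whole search. As a result, some kinds of reuse save nothing and others are free. The optimum can be strictly cheaper than both resampling and a Bonferroni correction.

For a single selection, optimal effort is described by information programs (Chernoff 1959, Garivier and Kaufmann 2016, Kaufmann, Cappé and Garivier 2016). Degenne and Koolen (2019) allow several correct answers, and Agrawal et al. (2023) allow previously collected data. Our program reduces to the familiar one when there is one step. The new features are the count of overturned selections and its cap. We know of no earlier characterization of the cost of a per-step guarantee.

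Adaptive data analysis also studies reuse, but it usually asks that all answers computed from one fixed sample be accurate simultaneously (Dwork et al. 2015, Steinke and Ullman 2015, Hardt 2017, Gribelyuk et al. 2026). From that work and from Tian and Taylor (2018) we take the general idea that randomization limits what answers reveal about data. We also use the mixture martingale of Robbins (1970), and the link between posterior probabilities and information that underlies Russo (2020).

Section 2 states the problem, Section 3 gives the procedure, and Section 4 gives the lower bounds. Section 5 considers a weaker guarantee. Examples and open questions follow in Sections 6 and 7. Proofs are in the Appendix.

## 2 FRAMEWORK

There are finitely many solutions. Observations from solution $i$ are normal with unknown mean $\mu_i$ and known variance $\sigma_i^2>0$, and all observations are independent. Fix $\delta>0$ and $0<\alpha<1/2$, and put $L=\log(1/\alpha)$. A solution $b$ in a set $A$ is *bad* under $\mu$ if
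$$\mu_b\le\max_{i\in A}\mu_i-\delta,$$
and *good* otherwise.

At step $t$, a *search* presents a nonempty set $A_t$. It may use the earlier sets, the earlier selections and its own random numbers. A *procedure* then takes observations and returns $B_t\in A_t$. It may randomize, sample any solution and remember everything. Its cost is the number of observations it takes.

A procedure is *valid* if
$$\Pr\{B_t\text{ is bad in }A_t\}\le\alpha\quad\text{for every }t,\text{ every }\mu\text{ and every search}.\tag{1}$$
For sets of two solutions, this is the usual indifference-zone requirement. A procedure is *strongly valid* if (1) also holds at every random step $\tau$ such that $\{\tau=t\}$ is determined by $(A_1,B_1,\ldots,A_t)$. No error is counted when $\tau=\infty$. A procedure that makes an independent level-$\alpha$ selection at each step is strongly valid.

We measure cost on the following *multistart problem*. A *base search* is a deterministic search that makes $m$ steps on $K$ solutions. Hill climbing and tabu search with a step limit are examples; a run that ends early is padded with one-element sets. A *path* $p=(A_1,b_1,\ldots,A_m,b_m)$ is a possible run, with arbitrary selections $b_j\in A_j$.

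The feasible space consists of $N$ disjoint *regions*. Each is a copy of the $K$ solutions, with the same variances but its own mean vector $\mu^c\in\mathbb R^K$. The base search is run once in every region. Under *random interleaving* there are $m$ rounds, and in each round all regions make one step, in an independent, uniformly random order. In all limits, $\delta$, the variances and the base search are fixed.

For $n\in[0,\infty)^K$, define
$$
\begin{aligned}
\|z\|_n^2&=\sum_{i=1}^K\frac{n_iz_i^2}{2\sigma_i^2},\\
D_p(\nu)&=\text{number of selections in }p\text{ that are bad under }\nu,\\
\ell(d)&=\min\{dL,\ L+\log N\}.
\end{aligned}
$$
Thus $\|\nu-\mu\|_n^2$ is the Kullback–Leibler information between $\mu$ and $\nu$ at sample sizes $n$. The central quantity is
$$
V(\mu)=\min_{p,\,n}\Big\{\sum_i n_i:\ \|\nu-\mu\|_n^2\ge\ell(D_p(\nu))\ \text{ for all }\nu\in\mathbb R^K\Big\}.\tag{2}
$$
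Taking $\nu=\mu$ shows that only paths with no bad selection are feasible. A path that always selects a best solution is feasible with $n_i=8m\sigma_i^2L/\delta^2$, because overturning a selection moves some mean by at least $\delta/2$. Hence $V(\mu)=O(L)$ uniformly in $\mu$ and $N$.

Program (2) has an explicit approximation. Consider a path, or an initial part of one, that always selects a best solution under $\mu$. At step $j$, each $i\in A_j\setminus\{b_j\}$ has *losing margin* $\mu_{b_j}-\mu_i+\delta$. The smallest of these is the *winning margin* of $b_j$.

For each solution $i$, form one list of its losing margins and one of its winning margins. Sort each list as $g_1\le g_2\le\cdots$, and let
$$u_i=\max\ \frac{2\sigma_i^2\,\ell(r)}{g_r^2},\tag{3}$$
where the maximum is over all positions $r$ in both lists. Set $u_i=0$ if both lists are empty. Call $\mu$ *separated* if each neighborhood on the path of exact selections contains only one good solution.

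**Proposition 1.** *For a path that always selects a best solution, every feasible $n$ in (2) satisfies $n\ge u$, and $4u$ is feasible. In particular, if $\mu$ is separated, then $\sum_i u_i\le V(\mu)\le4\sum_i u_i$.*

## 3 PROCEDURE SMD

Reuse is dangerous because an unusual sequence of selections can reveal that a region's stored data are misleading. A search may then return to that region.

*Selection with Memory and Decoys* (SMD) secretly operates a small fraction of the regions without memory. These decoys produce every sequence of selections with a probability that we can bound below. In the other regions, SMD collects enough data to make misleading records rarer than the corresponding behavior of a decoy.

Set
$$\gamma=\alpha/4,\qquad\varepsilon=(1+L)^{-1/8},\qquad\eta=\varepsilon^4.$$
Call a selection *doubtful* if it is bad with $(1-\varepsilon)\delta$ in place of $\delta$. Every bad selection is doubtful.

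A *fresh selection* from $A$ takes $\lceil32\sigma_i^2(\varepsilon\delta)^{-2}\log(|A|/\gamma)\rceil$ new observations from each $i\in A$, with averages $Y_i$, and forms
$$G=\Big\{i\in A:\ Y_i>\max_{j\in A}Y_j-\delta+\varepsilon\delta/2\Big\}.$$
With probability $1-\gamma$ it returns a uniformly chosen member of $G$. Otherwise it returns a uniformly chosen member of $A$. The observations are then discarded.

Each region also has a *store*, summarized by counts $n_i$ and averages $\bar X_i$. Define
$$M(\nu)=\prod_{i:\,n_i>0}(1+n_i)^{-1/2}\exp\left\{\frac{n_i^2(\bar X_i-\nu_i)^2}{2\sigma_i^2(1+n_i)}\right\}.$$

**Procedure SMD**

1. *Initialization:* Independently make each region a decoy with probability $\eta$. Then apply Steps 2–4 to each presented set $A_t$.

2. *Routing:* If $A_t$ is not contained in one region, or if its region is a decoy, return a fresh selection.

3. *Sampling:* Otherwise, suppose this is the region's $r$th step. A sampling rule, using only this region's history, may add observations to its store and propose some $b\in A_t$. Whether an observation is stored is decided before it is seen.

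4. *Certification:* Let $D'(\nu)$ count the selections that are doubtful under $\nu$, among the region's $r-1$ earlier selections and $b$. Return $b$ if
$$M(\nu)\ge\min\left\{\frac{(2K)^r}{\eta\,\gamma^{D'(\nu)}},\ \frac N\gamma\right\}\tag{4}$$
for every $\nu$ under which $b$ is bad in $A_t$. If this fails, or if there is no proposal, return a fresh selection.

We consider two sampling rules. Both use pilot averages $\hat\mu_i$ of $\lceil\sqrt L\rceil$ observations that are not stored. To *fill the store to $\hat n$* means to raise $n_i$ to $\lceil(1+\sqrt\varepsilon)\hat n_i\rceil+1$ whenever $\hat n_i>0$.

- The *planned rule* takes all $K$ pilot samples at the region's first step. It solves (2) at $\hat\mu$, obtaining $(\hat p,\hat n)$, and fills the store to $\hat n$. It proposes the selections of $\hat p$ as long as the region follows $\hat p$.
- The *online rule* takes a pilot sample when a solution first appears, and proposes the solution with the largest pilot average. It computes $\hat u$ from (3), using $\hat\mu$ and the steps so far, including the proposal. It then fills the store to $\hat n=4\hat u$. It makes no further proposals once one is rejected.

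The online rule does not need to know the base search, and it samples only the presented solutions.

**Theorem 1.** *With any sampling rule, SMD is strongly valid.*

**Theorem 2.** *In the multistart problem, with the regions' steps in any order, consider a region with means $\mu$. As $\alpha\to0$, its expected cost under the planned rule is at most $V(\mu)+o(L)$. If $\mu$ is separated, its expected cost under the online rule is at most $4V(\mu)+o(L)$. Both bounds are uniform in $\mu$ and $N$.*

## 4 LOWER BOUNDS

A procedure designed for one particular list of means only has to verify that list. To exclude such procedures, we let $\mu^1,\ldots,\mu^N$ be independent draws from a distribution $\Pi$, which the procedure may know. This distribution is used only to average the cost. Requirement (1) must still hold for every fixed configuration.

**Theorem 3.** *Fix a distribution $\Pi$ with full support on $\mathbb R^K$. Suppose that either*

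*(a) the procedure is valid and the regions are randomly interleaved, or*

*(b) the procedure is strongly valid and the regions' steps are made in any fixed order.*

*Then, as $\alpha\to0$, the expected cost per region is at least $\int V\,d\Pi-o(L)$, uniformly in $N$ and in the procedure.*

Theorems 1–3 together give our main result.

**Corollary 1.** *In either setting of Theorem 3, the least possible expected cost per region is*
$$\int V(\mu)\,\Pi(d\mu)+o(L),$$
*uniformly in $N$. SMD with the planned rule attains it without knowing $\Pi$.*

The integral has exact order $L$ whenever the first neighborhood contains two or more solutions.

Part (b) includes ordinary restarts, made one after another. In part (a), the interleaving matters. For consecutive restarts, a procedure can replace the right side of (4) by $1/\gamma$ and permit certification at step $t$ only in the region scheduled for that step. Only one store can then cause an error at a given $t$, so (1) holds at the cost for $N=1$. Under (1), therefore, the penalty reflects how many old records the search could return to.

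The additive charge for overturned selections also appears at ordinary confidence levels. Let
$$\kappa(a)=(1-2a)\log\frac{1-a}{a}\quad(0<a<1/2),$$
with $\kappa(0)=\infty$ and $\kappa(a)=0$ for $a\ge1/2$.

**Theorem 4.** *Fix $\alpha$. Suppose that the base search presents fixed sets $A_1,\ldots,A_m$, the regions are randomly interleaved, and $\Pi$ has finite support containing $\mu$ and $\nu$. Let $d$ be the number of steps at which no solution is good under both $\mu$ and $\nu$. For each $N$, take a valid procedure of finite expected cost. Let $\bar n$ be its expected sample sizes in a uniformly chosen region, given that the region has means $\mu$. Then*
$$\liminf_{N\to\infty}\|\nu-\mu\|_{\bar n}^2\ge d\,\kappa(\alpha).$$

**Corollary 2.** *Suppose each region is a pair with common variance $\sigma^2$, whose means are equally likely to be $(\delta,0)$ or $(0,\delta)$. Each pair is presented $m$ times under random interleaving. For fixed $m$ and $\alpha$, as $N\to\infty$, every valid procedure has expected cost per step at least*
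$$2\sigma^2\kappa(\alpha)/\delta^2-o(1).$$

This is Wald's (1947) lower bound for one comparison with no history. His sequential probability ratio test attains it asymptotically as $\delta/\sigma\to0$, so in that limit memory saves no fraction of the effort.

The expected total cost of SSM on a repeated pair is bounded in $m$. Hence SSM does not satisfy (1) at any level below $1/2$. This agrees with Eckman and Henderson (2018). It does not contradict a guarantee for a neighborhood and stored sample sizes that are fixed in advance.

## 5 RELAXED PROCEDURE

The dependence on the number of visits disappears if we control only the expected fraction of bad steps. Suppose a search makes $T$ steps, presents at most $k$ solutions per step, and meets at most $S\le kT$ distinct solutions, where $T$, $k$ and $S$ are known.

Give each solution a batch of $\lceil8\sigma_i^2\delta^{-2}\log(4k/\alpha)\rceil$ observations when it first appears. Use each batch in at most $\lceil kT/S\rceil$ steps, replacing it when necessary. Always select the largest batch average.

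**Proposition 2.** *This procedure takes at most $2S$ batches, and its expected number of bad selections is at most $\alpha T$, even if the search sees all observations.*

## 6 ILLUSTRATIVE EXAMPLES

We solve (2) for three patterns. Every step compares two solutions whose means differ by $\delta$, and all variances equal $\sigma^2$. Sample sizes are in units of $\sigma^2L/\delta^2$, so one isolated comparison costs 2. Put $\theta=(\log N)/L$ and $\rho=\min\{m,1+\theta\}$, and suppose that $\rho$ is an integer.

*Repeated comparison.* The same pair is presented $m$ times. Then $D_p$ is either $0$ or $m$, and $V=2\rho$. Memory saves nothing until the number of visits exceeds $1+\theta$.

*A persistent incumbent.* One solution defeats $m$ different challengers. By symmetry and convexity, we may give it $n_0$ observations and each challenger $n_1$. The constraints become
$$\min\{d,\rho\}\left(\frac1{n_0}+\frac1{dn_1}\right)\le2,\qquad d=1,\ldots,m.$$
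The strongest has $d=\rho$. Minimizing $n_0+mn_1$ gives $V=(\sqrt m+\sqrt\rho)^2/2$.

*Steady ascent.* Let $\mu_i=i\delta$ for $i=0,\ldots,m$, and let $A_j=\{j-1,j\}$. Write $z=\nu-\mu$. If step $j$ is bad under $\nu$, then $z_{j-1}-z_j\ge2\delta$, so $(z_{j-1}^+)^2+(z_j^-)^2\ge2\delta^2$. Summing over bad steps shows that one unit per solution is feasible for every $N$. For odd $m$, the disjoint steps $1,3,\ldots,m$ show that this is optimal, so $V=m+1$.

Table 1: Values of the Programs for $m=9$ and $N=\alpha^{-3}$

| Pattern | No memory | Bonferroni | Optimum $V$ |
|---|---|---|---|
| Repeated comparison | 18 | 8 | 8 |
| Persistent incumbent | 18 | 32 | 12.5 |
| Steady ascent | 18 | 40 | 10 |

The Bonferroni column uses $\log(N/\alpha)$ in place of $\ell(d)$ for all $d\ge1$. In the last example, each interior solution wins once and then loses once. The two uses guard against errors in opposite directions, so the second use is free. In the other examples, a solution keeps the same role and the required information accumulates.

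## 7 THE FUTURE

Program (2) determines the first-order value of memory in the multistart problem. The lower bounds also apply to procedures that must handle unknown variances or searches that see the observations. The matching upper bound does not cover those settings, and their exact costs remain to be found.

The parameters of SMD were chosen to simplify the proof, and its remainder term decreases slowly. We make no claim about its practical performance. It would be valuable to find a nearly optimal procedure at moderate confidence levels, and an analogue of (2) for one search whose length grows.

## APPENDIX

We use two elementary facts. First, $\Pr\{|Z|\ge x\}\le e^{-x^2/2}$ for standard normal $Z$ and $x\ge0$. Second, for $s>0$ define
$$\nu_i^{[s]}=\nu_i+s\,\#\{j:\nu_j<\nu_i\}.\tag{5}$$
This increases every positive difference between coordinates by at least $s$, and it moves no coordinate by more than $Ks$.

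### Proof of Proposition 1

Raising $\mu_i$ by its $r$th losing margin makes at least $r$ selections bad. So does lowering it by its $r$th winning margin. These alternatives force $n_i\ge u_i$.

Conversely, let $z=\nu-\mu$. If step $j$ is bad under $\nu$, some loser $i$ with margin $g$ satisfies $z_i-z_{b_j}\ge g$. Thus either $z_i\ge g/2$, or $-z_{b_j}$ is at least half the winning margin. Charge the step to a solution for which this holds.

Suppose solution $i$ receives $r_i\ge1$ charges. They all come from one of its lists, determined by the sign of $z_i$. Hence $|z_i|\ge g_{r_i}/2$, and $4u_iz_i^2/(2\sigma_i^2)\ge\ell(r_i)$. Since $\ell$ is subadditive,
$$\|z\|_{4u}^2\ge\sum_i\ell(r_i)\ge\ell(D_p(\nu)).$$
If $\mu$ is separated, this path is the only feasible one. ∎

### Proof of Theorem 1

In a fresh selection, all averages have error less than $\varepsilon\delta/4$ with probability at least $1-\gamma$. On that event, $G$ contains no bad solution and contains every solution that is not doubtful. Conditionally on the entire past, a fresh selection therefore

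- is bad with probability at most $2\gamma$;
- equals any given solution that is not doubtful with probability at least $(1-\gamma)^2/|A|\ge1/(2|A|)$;
- equals any given member of $A$ with probability at least $\gamma/|A|$.

At a region's true means $\mu$, the process $M(\mu)$ is a nonnegative martingale starting at 1. Indeed, it is the average of the likelihood-ratio martingales
$$\prod_i\exp\{\lambda_in_i(\bar X_i-\mu_i)/\sigma_i-n_i\lambda_i^2/2\}$$
over independent standard normal $\lambda_i$. By the maximal inequality, it ever reaches $x$ with probability at most $1/x$. Hence the event $E$ that some region's martingale reaches $N/\gamma$ has probability at most $\gamma$.

Fix a history $h=(A_1,B_1,\ldots,A_t)$ of positive probability. Suppose $A_t$ is the $r$th set presented within a certain region, and that $d$ of this region's earlier selections are doubtful under its true means $\mu$. Let $Q$ be the law of the region's operation when it is given these $r$ sets as fixed inputs. Let $H$ be the event that its first $r-1$ selections agree with $h$.

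The region uses its own observations and random numbers, and it affects the search only through its selections. All other factors in the probability of $h$ therefore cancel on conditioning. Given $h$, the region's operation has law $Q(\,\cdot\mid H)$.

Considering only the case that the region is a decoy gives
$$Q(H)\ge\eta(2K)^{-r}\gamma^d.$$
The maximal inequality under $Q$ then shows that, at the end of step $t$,
$$\Pr\left\{M(\mu)\ge\frac{(2K)^r}{\eta\gamma^{d+1}}\ \middle|\ h\right\}\le\frac{\eta(2K)^{-r}\gamma^{d+1}}{Q(H)}\le\gamma.\tag{6}$$

If a bad solution is certified, then (4) holds at $\nu=\mu$ with $D'(\mu)=d+1$. Either $E$ or the event in (6) must occur. Including fresh selections, we obtain
$$\Pr\{B_t\text{ is bad and }E\text{ does not occur}\mid h\}\le3\gamma.$$
This also holds if $A_t$ meets several regions. Sum over the disjoint histories at which $\tau$ stops, and add $\Pr(E)$. The total is at most $4\gamma=\alpha$. ∎

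### Proof of Theorem 2

Below, $C$ denotes constants that do not depend on $\mu$, $N$ or $\alpha$, and $L$ is large. Imagine all pilot samples drawn in advance, and consider the run in which every proposal is returned. Its path and its allocations $\hat n$ depend only on the pilots.

At every step, $\sum_i\hat n_i\le CL$, and $\hat n$ satisfies the constraints of (2) at $\hat\mu$ for the path so far. For the online rule this follows from Proposition 1. In particular, $\|z\|_{\hat n}\le C\sqrt L\max_i|z_i|$.

Let $F$ be the event that $\max_i|\hat\mu_i-\mu_i|\le\varepsilon$ and that $\|\bar X-\mu\|_{\hat n}\le\varepsilon\sqrt L$ at all $m$ steps of this run. Given the pilots, $2\|\bar X-\mu\|_{\hat n}^2$ is bounded by a sum of $K$ squared standard normals. Normal tail bounds give
$$\Pr(F^c)\le C\exp(-L^{1/4}/C)=O(\varepsilon^4).$$

Suppose $F$ occurs, and let $\nu$ have $D'(\nu)=d\ge1$ at some step. By (5), at least $d$ of the selections so far are bad under $\nu^{[\varepsilon\delta]}$. Feasibility, the triangle inequality and $\ell(d)\ge L$ give
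$$\|\bar X-\nu\|_{\hat n}\ge\|\hat\mu-\nu^{[\varepsilon\delta]}\|_{\hat n}-C\varepsilon\sqrt L\ge(1-C\varepsilon)\sqrt{\ell(d)}.$$
Whenever $\hat n_i>0$, we have $n_i^2/(1+n_i)\ge n_i-1\ge(1+\sqrt\varepsilon)\hat n_i$. Consequently,
$$\log M(\nu)\ge(1+\sqrt\varepsilon)(1-C\varepsilon)^2\ell(d)-C\log L\ge\ell(d)+\sqrt\varepsilon L/4.$$
The logarithm of the right side of (4) is at most $\ell(d)+C\log L$. Thus, on $F$, every proposal in a region that is not a decoy is certified.

The cost in this case is at most $(1+\sqrt\varepsilon)\sum_i\hat n_i+C\sqrt L$, where $\hat n$ is the final allocation.

For the planned rule, the triangle inequality shows that an optimal allocation at $\mu$, multiplied by $(1-C\varepsilon)^{-2}$, is feasible at $\hat\mu$. Hence $\sum_i\hat n_i\le V(\mu)+C\varepsilon L$.

For the online rule with separated $\mu$, the proposed path is the exact one once $2\varepsilon<\delta$. Its estimated margins differ from the true ones by at most $2\varepsilon$. Proposition 1 then gives $\sum_i\hat n_i\le4V(\mu)+C\varepsilon L$.

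Finally, the cost is always at most $CL/\varepsilon^2$. The probability of a decoy or of $F^c$ is $O(\varepsilon^4)$, so these cases contribute $O(\varepsilon^2L)=o(L)$. ∎

### Two Facts Used in the Lower Bounds

Let $\mathcal G_t$ be generated by all the means and by the sets and selections through step $t$. Under random interleaving, call a region *pending* if it has not yet moved in the current round. The number $R_t$ of pending regions just before step $t$ is deterministic, and the next region is uniform among them. Define
$$a_t=\max_{c\text{ pending}}\Pr\{B_t\text{ is bad}\mid\mathcal G_{t-1},\ c\text{ moves at step }t\}.$$

**Lemma 1.** *For a valid procedure, $\mathrm E[a_t]\le\alpha$ for every $t$.*

*Proof.* Fix the means. Consider the search that follows random interleaving for $t-1$ steps and then moves a region attaining the maximum. For fixed means and a fixed procedure, this choice depends only on earlier sets and selections, so it defines a permissible search. Given those sets and selections, the choice at step $t$ reveals nothing further about the procedure's private state, under either search. The new search thus has error probability $\mathrm E[a_t\mid\mu^1,\ldots,\mu^N]$ at step $t$. Apply (1) and average over the means. ∎

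Next, let $\mathcal F$ be generated by everything the procedure sees or generates in the multistart problem. Let $\Lambda_c$ be the likelihood of all observations from region $c$. The full likelihood is proportional to $\prod_c\Lambda_c(\mu^c)$. Therefore, given $\mathcal F$, the vectors $\mu^c$ are independent, with distributions
$$\Pi_c(d\nu)\propto\Lambda_c(\nu)\,\Pi(d\nu).\tag{7}$$

### Proof of Theorem 3

Suppose the claim fails. Then there is a sequence of problems and procedures with $\alpha\to0$ along which the expected cost per region is below $\int V\,d\Pi$ by a fixed positive multiple of $L$. In particular, this cost is $O(L)$. Pass to a subsequence on which $\ell(d)/L\to\rho_d\in[1,m]$ for $d=1,\ldots,m$, and put $\rho_0=0$.

*Step 1: Few regions accumulate errors.* In case (a), call step $t$ *counted* if $R_t>N/L$. In case (b), count every step. At most $mN/L$ regions have an uncounted step.

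Let $e_c$ be the number of bad selections at counted steps in region $c$. Let $Z_d=\#\{c:e_c\ge d\}$, and let $Z_d(t)$ be the corresponding number after $t$ steps. We claim that, for $d\ge1$, $z\ge0$ and $L\ge1$,
$$\mathrm E\big[Z_d\,\mathbf 1\{Z_{d-1}\le z\}\big]\le2mL\alpha z.\tag{8}$$
The left side is at most the expected number of counted steps $t$ at which $Z_{d-1}(t-1)\le z$ and a region makes its $d$th counted error.

In case (a), each such step has conditional probability at most $a_tz/R_t$. Lemma 1 bounds the sum by $mN\cdot\alpha zL/N$.

In case (b), let $q_t=\Pr\{B_t\text{ is bad}\mid\mathcal G_{t-1}\}$ and $q^*=\max_tq_t$. For fixed means, apply strong validity at the first $t$ with $q_t\ge y$. Averaging gives $y\Pr\{q^*\ge y\}\le\alpha$, and hence
$$\mathrm E[q^*]\le\int_0^1\min\{1,\alpha/y\}\,dy=\alpha(1+L).$$
While $Z_{d-1}(t-1)\le z$, regions that already have $d-1$ errors make at most $mz$ steps in total. The expected number of errors at these steps is at most $mz\,\mathrm E[q^*]$. This proves (8).

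Set $z_d=L^{2d}\max\{N\alpha^d,1\}$, so that $Z_0=z_0=N$. For $d\ge1$,
$$\alpha z_{d-1}=L^{2d-2}Ne^{-\ell(d)}\le z_d/L^2.$$
Markov's inequality, (8) and induction give
$$\Pr\{Z_d>z_d\}\le2md/L.\tag{9}$$

*Step 2: Posterior error probabilities are small.* Fix $d\in\{1,\ldots,m\}$, and put
$$P_c=\Pr\{e_c\ge d\mid\mathcal F\},\qquad W=\Pr\{Z_{d-1}\le z_{d-1}\mid\mathcal F\}.$$
By (7), the $e_c$ are conditionally independent. The regions other than $c$ contribute at most $z_{d-1}$ to $Z_{d-1}$ with conditional probability at least $W$. Region $c$ contributes at most 1, and $z_{d-1}\ge1$. Therefore (8) gives
$$\mathrm E\Big[W\sum_cP_c\Big]\le\mathrm E\big[Z_d\mathbf 1\{Z_{d-1}\le2z_{d-1}\}\big]\le4mL^{2d-1}Ne^{-\ell(d)}.$$

By (9), $W\to1$ in probability. For an independent, uniformly chosen region $J$,
$$\Pr\{P_J>L^{2d}e^{-\ell(d)}\}\le\Pr\{W<1/2\}+8m/L\to0.$$
All steps of region $J$ are counted with probability tending to 1. Writing $p$ for its path, we conclude that, with probability tending to 1,
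$$\Pi_J\{\nu:D_p(\nu)\ge d\}\le L^{2m}e^{-\ell(d)},\qquad d=1,\ldots,m.\tag{10}$$

*Step 3: Small posterior probabilities require observations.* Write $\mu=\mu^J$, and let $n$ be the final sample sizes in region $J$. The triples $(\mu,p,n/L)$ are tight. Pass to a subsequence on which they converge in distribution, and denote the limit by $(\mu,p,x)$.

Let $S_i$ be the sum of the centered observations from solution $i$ of region $J$. Wald's second identity gives $\mathrm E[S_i^2]=\sigma_i^2\mathrm E[n_i]=O(L)$. Also,
$$\log\frac{\Lambda_J(\nu)}{\Lambda_J(\mu)}=\sum_i\frac{S_i(\nu_i-\mu_i)}{\sigma_i^2}-\|\nu-\mu\|_n^2.$$
The integral of this likelihood ratio against $\Pi$ has expectation at most 1, so it is bounded in probability. Every fixed closed ball $O$ of positive radius has $\Pi(O)>0$. Thus (7) yields
$$\log\Pi_J(O)\ge-\max_{\nu\in O}\|\nu-\mu\|_n^2-O_P(\sqrt L).\tag{11}$$

Fix a path $p_0$ and a ball $O$ on which $D_{p_0}\ge d$. By (10) and (11), for every $\zeta>0$,
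$$\Pr\Big\{p=p_0,\ \max_{\nu\in O}\|\nu-\mu\|_{n/L}^2<\rho_d-\zeta\Big\}\to0.$$
This event corresponds to an open set of triples. In the limit, therefore, $\max_{\nu\in O}\|\nu-\mu\|_x^2\ge\rho_d$ almost surely on $\{p=p_0\}$. This holds simultaneously for all $p_0$, all $d$, and all such balls with rational center and radius.

If $D_{p_0}(\nu)\ge d$, then $\nu^{[s]}$ lies in the interior of $\{D_{p_0}\ge d\}$ for every $s>0$. Hence there is a sequence of these balls converging to $\nu$. It follows that, almost surely,
$$\|\nu-\mu\|_x^2\ge\rho_{D_p(\nu)}\quad\text{for all }\nu.$$

Thus $\sum_ix_i\ge v(\mu)$, where $v$ is the value of (2) with $\rho_d$ in place of $\ell(d)$. Fatou's lemma gives
$$\liminf\ \mathrm E\Big[\sum_in_i\Big]\Big/L\ge\int v\,d\Pi.$$
Since $\ell(d)/(L\rho_d)\to1$ for each $d\ge1$ and $v$ is bounded, $V/L\to v$ uniformly. This contradicts the choice of the sequence. ∎

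### Proofs of Theorem 4 and Corollary 2

Let $y_c$ be the sequence of selections in region $c$. For $\lambda\in\{\mu,\nu\}$, define
$$\hat P_\lambda(y)=\frac{\#\{c:\mu^c=\lambda,\ y_c=y\}}{N\,\Pi(\lambda)},\qquad w_c(\lambda)=\frac{\Pi_c(\lambda)}{\Pi(\lambda)},$$
and let
$$\tilde P_\lambda(y)=\mathrm E[\hat P_\lambda(y)\mid\mathcal F]=\frac1N\sum_{c:\,y_c=y}w_c(\lambda).$$
Conditional independence shows that $\hat P_\lambda-\tilde P_\lambda\to0$ in mean square.

By (7), $w_c(\mu)/w_c(\nu)=\Lambda_c(\mu)/\Lambda_c(\nu)$. Wald's identity, conditioning on $\mathcal F$, and the log-sum inequality give
$$\|\nu-\mu\|_{\bar n}^2=\mathrm E\left[\frac1N\sum_cw_c(\mu)\log\frac{w_c(\mu)}{w_c(\nu)}\right]\ge\mathrm E\left[\sum_y\tilde P_\mu(y)\log\frac{\tilde P_\mu(y)}{\tilde P_\nu(y)}\right].\tag{12}$$

Let $\bar a_j$ be the average of $a_t$ over round $j$. Fix $\lambda$ and a sequence of $j-1$ selections. Let $I$ be the set of regions with those means and those first selections. This set is determined at the start of round $j$.

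Let $\phi_t$ be the fraction of pending regions that belong to $I$. The pending set is a uniform subset of size $R_t$, so
$$\mathrm E\big|\phi_t-|I|/N\big|\le R_t^{-1/2}.$$
These bounds sum to at most $2\sqrt N$ over the round. Given $\mathcal G_{t-1}$, the probability that step $t$ makes a bad selection in $I$ is at most $a_t\phi_t$. The number of such errors differs from the sum of their conditional probabilities by a martingale of variance at most $N$. Hence
$$\#\{c\in I:\text{ selection }j\text{ is bad}\}\le\bar a_j|I|+O_P(\sqrt N).\tag{13}$$

Take a subsequence attaining the lower limit in the theorem. Pass to a further subsequence on which $(\hat P_\mu,\hat P_\nu,\bar a_1,\ldots,\bar a_m)$ converges in distribution to $(P_\mu,P_\nu,\beta_1,\ldots,\beta_m)$. Both $P_\lambda$ are probability distributions by the law of large numbers, and $\mathrm E[\beta_j]\le\alpha$ by Lemma 1. By (13), the conditional $P_\lambda$-probability that selection $j$ is bad under $\lambda$, given any earlier selections of positive probability, is at most $\beta_j$.

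Consider one of the $d$ steps at which the two good sets are disjoint. The event that the selection is good under $\mu$ has conditional probability at least $1-\beta_j$ under $P_\mu$ and at most $\beta_j$ under $P_\nu$. If $\mathrm{KL}(P_\mu\|P_\nu)$ is finite, the chain rule and data processing show that this step contributes at least $\kappa(\beta_j)$ to it. If it is infinite, the resulting lower bound is automatic.

Since $\kappa$ is convex and nonincreasing, Jensen's inequality gives
$$\mathrm E[\mathrm{KL}(P_\mu\|P_\nu)]\ge d\,\kappa(\alpha).$$
The last sum in (12) is lower semicontinuous and bounded below on the bounded range of its arguments. Passing to the limit proves Theorem 4.

For Corollary 2, we may assume finite expected cost. We have $d=m$ and $\|\nu-\mu\|_{\bar n}^2=(\bar n_1+\bar n_2)\delta^2/(2\sigma^2)$. Apply the theorem to both orderings of the pair and average. ∎

### Proof of Proposition 2

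Let $h=\lceil kT/S\rceil\le2kT/S$. There are at most $S+kT/h\le2S$ batches. Given the past, each new batch average has error at least $\delta/2$ with probability at most $\alpha/(4k)$. A bad selection must use such a batch, and each batch is used at most $h$ times. The expected number of bad selections is therefore at most $2Sh\alpha/(4k)\le\alpha T$. ∎

## REFERENCES

Agrawal, S., S. Juneja, K. Shanmugam, and A. S. Suggala. 2023. Optimal best-arm identification in bandits with access to offline data. arXiv:2306.09048.

Boesel, J., B. L. Nelson, and S.-H. Kim. 2003. Using ranking and selection to "clean up" after simulation optimization. *Operations Research*, 51: 814–825.

Chernoff, H. 1959. Sequential design of experiments. *Annals of Mathematical Statistics*, 30: 755–770.

Degenne, R., and W. M. Koolen. 2019. Pure exploration with multiple correct answers. In *Advances in Neural Information Processing Systems 32*.

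Dwork, C., V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. 2015. Preserving statistical validity in adaptive data analysis. In *Proceedings of the 47th ACM Symposium on Theory of Computing*.

Eckman, D. J., and S. G. Henderson. 2018. Reusing search data in ranking and selection: What could possibly go wrong? *ACM Transactions on Modeling and Computer Simulation*, 28(3).

Garivier, A., and E. Kaufmann. 2016. Optimal best arm identification with fixed confidence. In *Proceedings of the 29th Conference on Learning Theory*.

Gribelyuk, E., H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou. 2026. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.

Hardt, M. 2017. Climbing a shaky ladder: Better adaptive risk estimation. arXiv:1706.02733.

Hong, L. J., and B. L. Nelson. 2007. Selecting the best system when systems are revealed sequentially. *IIE Transactions*, 39: 723–734.

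Kaufmann, E., O. Cappé, and A. Garivier. 2016. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17: 1–42.

Pichitlamken, J., and B. L. Nelson. 2001. Selection-of-the-best procedures for optimization via simulation. In *Proceedings of the 2001 Winter Simulation Conference*.

Pichitlamken, J., B. L. Nelson, and L. J. Hong. 2006. A sequential procedure for neighborhood selection-of-the-best in optimization via simulation. *European Journal of Operational Research*, 173: 283–298.

Robbins, H. 1970. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41: 1397–1409.

Russo, D. 2020. Simple Bayesian algorithms for best-arm identification. *Operations Research*, 68: 1625–1647.

Steinke, T., and J. Ullman. 2015. Interactive fingerprinting codes and the hardness of preventing false discovery. arXiv:1410.1228.

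Tian, X., and J. Taylor. 2018. Selective inference with a randomized response. *Annals of Statistics*, 46: 679–710.

Wald, A. 1947. *Sequential Analysis*. New York: Wiley.
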